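\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for the Weighted Randomized\\ Sparse Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted randomized sparse Kaczmarz method looks for a sparse solution of $Ax=b$ and draws each equation according to the $p$-th power of its residual. Zhang, Yuan, Wang and Zhang proved that it converges linearly in expectation, with an explicit factor. Their proof imports an error bound that rests on restricted strong convexity of the dual problem. We give a self-contained proof that uses no dual solution. Its main step is that the sign pattern of the error excludes the kernel of $A$, so that minimizing one Rayleigh quotient bounds the error by the residual. The proof covers both step sizes and all $0<p<\infty$, needs no rank assumption, and gives a strictly smaller convergence factor.
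\end{abstract}

\section{Introduction}\label{sec:1}
Consider a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,
\end{equation}
where $b\in\R^m$ is nonzero and the rows $a_1^T,\dots,a_m^T$ of $A\in\R^{m\times n}$ are scaled so that $\|a_i\|_2=1$. The method of \citet{kaczmarz} projects onto one equation of \eqref{eq:system} at a time, and \citet{sv} obtained a linear rate for it by drawing the equations at random. To favor sparse solutions, the randomized sparse Kaczmarz method (RaSK) \citep{lsw,petra} draws $i$ uniformly and sets
\begin{equation}\label{eq:rask}
x_{k+1}^*=x_k^*-(\langle a_i,x_k\rangle-b_i)a_i,\qquad x_{k+1}=S_\lambda(x_{k+1}^*).
\end{equation}
Here $\lambda\ge0$, and $S_\lambda$ applies $s\mapsto\sign(s)\max\{|s|-\lambda,0\}$ to each coordinate. The target is the unique solution $\hat x$ of the strongly convex problem
\begin{equation}\label{eq:bp}
\min_{x\in\R^n}\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad Ax=b.
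\end{equation}
Write $A_J$ for the submatrix with column set $J$, and $\sigma_{\min}$ for the smallest \emph{nonzero} singular value. Rates are expressed through the positive numbers
\[
\sigma=\widetilde\sigma_{\min}(A):=\min\{\sigma_{\min}(A_J):A_J\ne0\},\qquad
\mu=|\hat x|_{\min}:=\min\{|\hat x_j|:\hat x_j\ne0\}.
\]
\citet{sl} derived the linear convergence of RaSK from an error bound for the Bregman distance of $f$,
\begin{equation}\label{eq:old}
D_f^{x^*}(x,\hat x)\le\frac{\mu+2\lambda}{\mu\sigma^2}\,\|Ax-b\|_2^2
\qquad\text{for }x^*\in\mathcal R(A^T),\ x=S_\lambda(x^*).
\end{equation}

\citet{jwj} and \citet{steinerberger} proposed to draw row $i$ with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. \citet{zywz} combined this rule with \eqref{eq:rask} and called the result the weighted randomized sparse Kaczmarz method (WRaSK). Their main result, Theorem~1 of that paper, states that WRaSK converges linearly in expectation with the factor
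\begin{equation}\label{eq:q}
q=1-\frac12\cdot\frac{\mu}{\mu+2\lambda}\,\sigma^2\gamma_p,
\qquad
\gamma_p:=\inf_{Az\ne0}\frac{\|Az\|_{p+2}^{p+2}}{\|Az\|_p^p\,\|Az\|_2^2},
\end{equation}
and that $\gamma_p\ge1/m$, the value that corresponds to RaSK.

The difficulty of that theorem lies in \eqref{eq:old}, which is quoted there without proof. The proof of \eqref{eq:old} relies in turn on the theorem of \citet{ly} that the dual of \eqref{eq:bp} is restricted strongly convex. Another route, through calmness and linear regularity \citep[Theorem~3.9]{sltw}, applies to more general objectives but leaves the constant unspecified. Recent analyses such as \citet{ldy} still take the explicit constant from the earlier literature. Can the rate be obtained directly from the minimality of $\hat x$?

We show that it can. The key is to bound the Euclidean error first. For the pairs $(x,x^*)$ in \eqref{eq:old} we prove, in two short paragraphs, that
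\begin{equation}\label{eq:key}
\sigma\|x-\hat x\|_2\le\|Ax-b\|_2.
\end{equation}
Neither $\lambda$ nor $\mu$ appears here. They enter only through a coordinatewise comparison of the Bregman and Euclidean distances.

The two ideas behind \eqref{eq:key} have precedents elsewhere. Moving an optimal point along a sign-compatible kernel vector is a classical device in the sensitivity and proximity theory of separable convex programs \citep{gv,hs}. Sign patterns and singular values of submatrices underlie the bounds of \citet{stewart} and \citet{oleary} for weighted pseudoinverses, and \citet{ly} use a sign-constrained eigenvalue problem in the dual space. Our contribution is to apply these ideas to the primal error $x-\hat x$, which makes the dual analysis unnecessary. The one-step estimate is due to \citet{lsw}, and we average it over the rows as \citet{steinerberger} and \citet{zywz} do. These steps are proved here as well.

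Section~\ref{sec:2} collects the facts we need about $f$. Section~\ref{sec:3} describes WRaSK and states the error bound and the convergence theorem. Section~\ref{sec:4} compares the argument and its constant with the earlier ones, and Section~\ref{sec:5} concludes. The appendices contain the proofs, none of which depends on a cited result.

\section{Preliminaries}\label{sec:2}
Throughout, $j$ indexes coordinates and $k$ indexes iterations. We write $\|r\|_p^p=\sum_i|r_i|^p$ for every $p>0$.

\subsection{Convex analysis tool}
The conjugate of $f$ is $f^*(x^*)=\sup_y\{\langle x^*,y\rangle-f(y)\}$. Given $x^*\in\R^n$, put $x=S_\lambda(x^*)$ and $u=x^*-x$. The definition of $S_\lambda$ gives
\begin{equation}\label{eq:u}
|u_j|\le\lambda\ \text{ for all }j,\qquad u_j=\lambda\sign(x_j)\ \text{ if }x_j\ne0.
\end{equation}

\subsection{The Bregman distance}
\begin{definition}
For $x=S_\lambda(x^*)$ and $y\in\R^n$, the Bregman distance is
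\[
D_f^{x^*}(x,y):=f(y)-f(x)-\langle x^*,y-x\rangle.
\]
\end{definition}
Substituting $x^*=x+u$ and $u_jx_j=\lambda|x_j|$ gives the familiar formula
\begin{equation}\label{eq:sum}
D_f^{x^*}(x,y)=\sum_{j=1}^n\Bigl[\tfrac12(y_j-x_j)^2+\lambda|y_j|-u_jy_j\Bigr]\ \ge\ \tfrac12\|y-x\|_2^2.
\end{equation}
The $j$-th summand is a nonnegative convex function of $y_j$ that vanishes at $x_j$. Hence \emph{it does not increase when $y_j$ moves toward $x_j$}. Since $D_f^{x^*}(x,\cdot)\ge0$, the supremum defining $f^*(x^*)$ is attained at $x$, and so
\begin{equation}\label{eq:conj}
D_f^{x^*}(x,y)=f^*(x^*)-\langle x^*,y\rangle+f(y).
\end{equation}

\subsection{The Bregman projection}
A step from $x=S_\lambda(x^*)$ on the $i$-th equation has the form
\begin{equation}\label{eq:step}
z^*=x^*-ta_i,\qquad z=S_\lambda(z^*).
\end{equation}
The \emph{inexact step} takes $t=\langle a_i,x\rangle-b_i$. The \emph{exact step}, or Bregman projection, takes a minimizer of $t\mapsto f^*(x^*-ta_i)+tb_i$.

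\begin{lemma}[\citealp{lsw}]\label{lem:step}
For either step,
\[
D_f^{z^*}(z,\hat x)\le D_f^{x^*}(x,\hat x)-\tfrac12(\langle a_i,x\rangle-b_i)^2.
\]
\end{lemma}
Appendix~\ref{app:step} proves this by completing a square.

\section{Weighted Randomized Sparse Kaczmarz method}\label{sec:3}
\subsection{The sampling rule and the method}
Fix $0<p<\infty$ and start from $x_0=x_0^*=0$. Iteration $k$ of WRaSK consists of two operations.
\begin{enumerate}
\item Form $r=Ax_k-b$ and draw $i_k=i$ with probability $|r_i|^p/\|r\|_p^p$.
\item Obtain $(x_{k+1}^*,x_{k+1})$ from $(x_k^*,x_k)$ by the inexact or the exact step \eqref{eq:step} on equation $i_k$.
\end{enumerate}
If $r=0$, the probabilities are undefined and the iterates are kept constant from then on. Each step adds a multiple of a row to $x_k^*$, so $x_k^*\in\mathcal R(A^T)$ for all $k$.

\subsection{Convergence analysis}
The next lemma takes the place of \eqref{eq:old}.

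\begin{lemma}\label{lem:error}
Let $x^*\in\mathcal R(A^T)$ and $x=S_\lambda(x^*)$. Then
\[
\text{\rm(a)}\quad\sigma\|x-\hat x\|_2\le\|Ax-b\|_2,
\qquad\qquad
\text{\rm(b)}\quad D_f^{x^*}(x,\hat x)\le\frac{\mu+4\lambda}{2\mu}\,\|x-\hat x\|_2^2.
\]
\end{lemma}
For (a), we minimize $\|Av\|_2$ over the unit vectors whose signs are compatible with those of $x-\hat x$. The minimum is a singular value of some $A_J$, and the minimality of $\hat x$ prevents it from being zero. The proof is in Appendix~\ref{app:error}.

\begin{theorem}\label{th:main}
Let $0<p<\infty$, let $q$ and $\gamma_p$ be as in \eqref{eq:q}, and put
\[
\hat q=1-\frac{\mu}{\mu+4\lambda}\,\sigma^2\gamma_p.
\]
Then $0\le\hat q<q<1$. With either step size and for every $k\ge0$, the iterates of WRaSK satisfy
\begin{equation}\label{eq:contract}
\E\,D_f^{x_{k+1}^*}(x_{k+1},\hat x)\le\hat q\;\E\,D_f^{x_k^*}(x_k,\hat x)
\end{equation}
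and
\begin{equation}\label{eq:rate}
\E\|x_k-\hat x\|_2\le\bigl(\E\|x_k-\hat x\|_2^2\bigr)^{1/2}\le\hat q^{\,k/2}\sqrt{2\lambda\|\hat x\|_1+\|\hat x\|_2^2}.
\end{equation}
In particular, both estimates hold with $q$ in place of $\hat q$. Moreover $\gamma_p\ge1/m$, and the quotient in \eqref{eq:q} equals $1/m$ if and only if all entries of $Az$ have the same absolute value.
\end{theorem}
Appendix~\ref{app:main} deduces the theorem from the two lemmas.

\begin{remark}
(a) Theorem~\ref{th:main} contains Theorem~1 of \citet{zywz}, with two points of wording made precise. The infimum, written there over $z\ne0$, is taken where the quotient is defined. The ``unit vector'' in their equality case has to be read as a vector with entries $\pm1$. Their Theorem~2, on noisy data, is a separate statement that we do not treat.

(b) For uniform sampling, the same proof gives \eqref{eq:contract} and \eqref{eq:rate} with $1/m$ in place of $\gamma_p$. So the guarantee for WRaSK is at least as good as that for RaSK, whether both are stated with the old constant or with the new one.
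\end{remark}

\section{Some remarks about the proof}\label{sec:4}
\subsection{Comparison with the earlier argument}
The earlier route to \eqref{eq:old} identifies the Bregman distance with the gap in the dual objective. It then needs strong duality, the polyhedron of dual solutions, and a curvature estimate between a dual point and its projection onto that polyhedron. Lemma~\ref{lem:error} uses none of these, and it does not call on Hoffman's bound or a decomposition into circuits instead. Beyond \eqref{eq:sum}, it needs only that a continuous function attains its minimum on a compact set and that a critical point of a Rayleigh quotient is an eigenvector. As a smaller saving, Chebyshev's sum identity replaces two applications of H\"older's inequality and displays the equality case.

\subsection{The constant in the error bound}
The two parts of Lemma~\ref{lem:error} combine to give
\begin{equation}\label{eq:new}
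D_f^{x^*}(x,\hat x)\le\frac{\mu/2+2\lambda}{\mu\sigma^2}\,\|Ax-b\|_2^2,
\end{equation}
and their proofs do not use the normalization of the rows. \citet[Example~3.1]{sltw} left open whether the constant in \eqref{eq:old} is best possible. By \eqref{eq:new}, it is not.

The constant in \eqref{eq:new} is optimal among those depending only on $\sigma$, $\mu$ and $\lambda$. Indeed, take $m=n=1$, $A=(\sigma)$, $b=\sigma\mu$ and $x^*=-\lambda$. Then $\hat x=\mu$ and $x=0$, and both sides of \eqref{eq:new} equal $\mu^2/2+2\lambda\mu$. We do not claim that the factor $\hat q$ is optimal.

\section{Conclusion}\label{sec:5}
The error of a sparse Kaczmarz iterate lies in a face of an orthant that meets the kernel of $A$ only at the origin, and on such a face $\|Av\|_2\ge\widetilde\sigma_{\min}(A)\|v\|_2$. This gives a short, self-contained proof of the linear convergence of WRaSK, with a smaller factor. Lemma~\ref{lem:error} does not involve the sampling rule, so it can replace \eqref{eq:old} in the analysis of other sparse Kaczmarz methods as well.

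\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Put $\rho=\langle a_i,x\rangle-b_i=\langle a_i,x-\hat x\rangle$. For the inexact step $t=\rho$, the definition of the Bregman distance, \eqref{eq:sum} and $\|a_i\|_2=1$ give
\begin{align*}
D_f^{z^*}(z,\hat x)-D_f^{x^*}(x,\hat x)
&=\rho\langle a_i,\hat x-z\rangle-D_f^{x^*}(x,z)\\
&\le-\rho^2+\rho\langle a_i,x-z\rangle-\tfrac12\|x-z\|_2^2\\
&=-\tfrac12\rho^2-\tfrac12\|x-z-\rho a_i\|_2^2\ \le\ -\tfrac12\rho^2.
\end{align*}
For general $t$, \eqref{eq:conj} shows that $D_f^{z^*}(z,\hat x)$ equals $f^*(x^*-ta_i)+tb_i$ plus a term independent of $t$. The exact step minimizes this quantity, so it does at least as well as $t=\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}
\begin{proof}
Put $e=x-\hat x$, so that $Ae=Ax-b$.

(a) We may assume $e\ne0$. Let $v$ minimize $\|Av\|_2$ over the unit vectors of the closed cone
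\[
K=\{(\theta_1e_1,\dots,\theta_ne_n):\theta_1,\dots,\theta_n\ge0\}.
\]
Since $e\in K$, we have $\|Ae\|_2\ge\|Av\|_2\|e\|_2$, and it suffices to show $\|Av\|_2\ge\sigma$. Let $J$ be the support of $v$. Every vector supported in $J$ and close enough to $v$ has the same signs as $v$, and so lies in $K$. Thus $v_J$ is a local minimizer of $\|A_Jw\|_2^2/\|w\|_2^2$ on $\R^J\setminus\{0\}$. The gradient vanishes there, that is,
\[
A_J^TA_Jv_J=\|Av\|_2^2\,v_J.
\]
If $Av\ne0$, then $\|Av\|_2$ is a nonzero singular value of $A_J$ and is therefore at least $\sigma$.

Suppose instead that $Av=0$, and let $y=\hat x+\varepsilon v$. As $v\in K$, for small $\varepsilon>0$ each $y_j$ lies between $\hat x_j$ and $x_j$. Comparing the summands in \eqref{eq:sum} gives
\[
0\ge D_f^{x^*}(x,y)-D_f^{x^*}(x,\hat x)=f(y)-f(\hat x)-\varepsilon\langle x^*,v\rangle=f(y)-f(\hat x),
\]
where $\langle x^*,v\rangle=0$ because $x^*\in\mathcal R(A^T)$. But $Ay=b$ and $y\ne\hat x$, which is impossible since $\hat x$ is the unique solution of \eqref{eq:bp}.

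(b) Take $y=\hat x$ in \eqref{eq:sum}. By \eqref{eq:u}, the term $\lambda|\hat x_j|-u_j\hat x_j$ vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. In the remaining case $|e_j|\ge|\hat x_j|\ge\mu$, and the term is at most $2\lambda|\hat x_j|\le2\lambda e_j^2/\mu$. Summing over $j$ gives $D_f^{x^*}(x,\hat x)\le(\frac12+\frac{2\lambda}{\mu})\|e\|_2^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{proof}
For $r\in\R^m$, expanding the products verifies Chebyshev's sum identity
\[
m\|r\|_{p+2}^{p+2}-\|r\|_p^p\,\|r\|_2^2=\sum_{i<l}\bigl(|r_i|^p-|r_l|^p\bigr)\bigl(r_i^2-r_l^2\bigr).
\]
Each term on the right is nonnegative, and is zero exactly when $|r_i|=|r_l|$. Taking $r=Az$ proves $\gamma_p\ge1/m$ and the equality statement. It follows that $\hat q<q<1$.

Now write $D_k=D_f^{x_k^*}(x_k,\hat x)$ and $r=Ax_k-b$. If $r\ne0$, we apply Lemma~\ref{lem:step}, the definition of $\gamma_p$ with $z=x_k-\hat x$, and the two parts of Lemma~\ref{lem:error}, in this order:
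\[
\E[D_{k+1}\mid i_0,\dots,i_{k-1}]
\le D_k-\frac{\|r\|_{p+2}^{p+2}}{2\|r\|_p^p}
\le D_k-\frac{\gamma_p}{2}\|r\|_2^2
\le D_k-\frac{\gamma_p\sigma^2}{2}\|x_k-\hat x\|_2^2
\le\hat q\,D_k.
\]
If $r=0$, Lemma~\ref{lem:error} gives $x_k=\hat x$, so $D_{k+1}=D_k=0$ and the same bound holds. Taking expectations proves \eqref{eq:contract}.

Since $D_0=f(\hat x)>0$ and $D_1\ge0$, the case $k=0$ shows $\hat q\ge0$. By \eqref{eq:sum} and induction,
\[
\E\|x_k-\hat x\|_2^2\le2\,\E D_k\le2\hat q^{\,k}f(\hat x)=\hat q^{\,k}\bigl(2\lambda\|\hat x\|_1+\|\hat x\|_2^2\bigr).
\]
Together with the Cauchy--Schwarz inequality, this is \eqref{eq:rate}.
\end{proof}

\end{document}
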